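\documentclass[reqno,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\newcommand{\cE}{\mathcal E}
\newcommand{\bw}{\mathbf w}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ind}{\mathbf 1}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\tn}[1]{\left|\!\left|\!\left|#1\right|\!\right|\!\right|}
\renewcommand{\tilde}{\widetilde}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defin}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\title{Stochastic neural field equations:\\
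Well-posedness for measurable gain functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove existence and pathwise uniqueness for the stochastic neural field equation on $\R^N$, driven by spatially smoothed white noise, with a gain function that need not be continuous. The rows of the kernel are bounded in $L^1$, the diffusion coefficient $\sigma$ is Lipschitz, and the gain $G$ is a bounded Borel function such that
\[
|G(a)-G(\tilde a)|\le C\big(|a-\tilde a|+\sigma(a)^2+\sigma(\tilde a)^2\big).
\]
This extends the random field theorem of Faugeras and Inglis, where $G$ is Lipschitz, and it allows every bounded Borel $G$ when $|\sigma|$ is bounded away from zero. The theorem admits a bounded predictable external input. Within that class of equations the condition is sharp in two senses. Uniqueness can fail if the exponent $2$ is lowered. For nondecreasing $G$, the condition is sufficient, and on bounded intervals necessary, for Lipschitz dependence in mean on the initial condition. Under the hypotheses of the theorem, and for square-integrable initial data, we also obtain a unique solution in $L^2(\R^N,\rho)$ for every positive integrable weight $\rho$.
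\vspace{5pt}

\noindent\textit{Keywords:} Stochastic neural field equations, discontinuous firing rate, regularization by noise, multiplicative noise, pathwise uniqueness.
\vspace{5pt}

\noindent\textit{AMS subject classifications:} 60H20, 60H50, 92C20.
\end{abstract}

\section{Introduction}

A neural field, in the sense of Amari \cite{Amari}, assigns a voltage to each point of a piece of cortex. A gain function $G$ converts voltage into firing rate, and a kernel $w$ transmits this rate to other points. With an external input $I$ and a noise $W^\varphi$ that is white in time and correlated in space, the model reads
\begin{equation}\label{NF}
\begin{split}
dY(t,x)={}&\Big[-Y(t,x)+\int_{\R^N}w(x,y)G(Y(t,y))\,dy+I(t,x)\Big]dt\\
&+\sigma(Y(t,x))\,dW^\varphi(t,x).
\end{split}
\end{equation}
Faugeras and Inglis \cite{FI} gave this equation (with $I=0$) two rigorous interpretations. Their Theorem 3.9 provides a unique random field solution when $\sigma$ is Lipschitz, $G$ is bounded and Lipschitz, and
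\begin{equation}\label{C2}\tag{\textbf{C2'}}
\sup_{x\in\R^N}\|w(x,\cdot)\|_{L^1(\R^N)}\le C_w .
\end{equation}
Their Theorems 2.6 and 4.1 provide Hilbert space valued solutions under further conditions on $w$. The Lipschitz theory is also developed in \cite{KR,KT} and, most recently, by Otsetova and T\"olle \cite{OT}, who include unbounded Lipschitz gains.

Explicit computations of fronts and bumps, however, usually take $G$ to be a Heaviside function \cite{BW,KE}. For such a gain the deterministic equation can have several solutions. The closest earlier work on this problem is that of Kr\"uger and Stannat \cite{KS}, who consider the Heaviside gain and gains with finitely many discontinuities. They construct a maximal solution by monotone iteration, and they show that a suitably chosen spatially correlated additive noise restores uniqueness.

The general results on regularization by noise that we know do not apply to \eqref{NF}. Those of Zvonkin \cite{Zv} and Veretennikov \cite{Ver} are finite-dimensional and use ellipticity. The Hilbert space theorem of \cite{DFPR} needs cylindrical noise and a smoothing linear part. Leobacher and Sz\"olgyenyi \cite{LS} allow degenerate noise, but for piecewise Lipschitz drifts in finite dimension. Cardaliaguet and Jourdain \cite{CJ} obtain weak well-posedness from a common noise when the interaction is through a conditional mean. In \eqref{NF} the linear part does not smooth, and the nonlocal term need not take values in the Cameron--Martin space of the noise, so it cannot in general be removed by a change of measure.

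Our aim is to show that the Lipschitz condition on the bounded function $G$ can nevertheless be replaced by
\begin{equation}\label{G}\tag{\textbf{G}}
|G(a)-G(\tilde a)|\le C_G\big(|a-\tilde a|+\sigma(a)^2+\sigma(\tilde a)^2\big),\qquad a,\tilde a\in\R,
\end{equation}
with no new assumption on the kernel, the diffusion coefficient or the spatial correlation (Theorem \ref{main}). Every Lipschitz $G$ satisfies \eqref{G}. If $\inf|\sigma|>0$, so does every bounded Borel $G$. The Heaviside gain satisfies it exactly when $\sigma$ does not vanish at the threshold. In comparison with \cite{KS}, the noise may be multiplicative and degenerate, its smoothing kernel $\varphi\in L^2(\R^N)\setminus\{0\}$ is arbitrary, and $G$ may be discontinuous everywhere.

We also show that \eqref{G} is sharp when bounded predictable inputs are allowed. For nondecreasing $G$ it is sufficient, and on bounded intervals necessary, for Lipschitz dependence in mean on the initial condition (Theorem \ref{monotone}). If its exponent $2$ is replaced by any smaller positive number, uniqueness itself can fail (Theorem \ref{counter}).

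The proof uses the noise at one point of space at a time. We approximate $G$ by Lipschitz functions $G_\eps$ whose error, integrated along a solution, is of order $\eps$. The difference quotients of $G_\eps$ are of order $1/\eps$, so Gronwall's lemma would amplify this error by $e^{Ct/\eps}$. These quotients oscillate, however, and their integrals over time intervals of length $h$ are only of order $\sqrt h$. We deduce that the amplification is at most of order $\eps^{-Ct}$, which the error can absorb for a short time.

Several ingredients have well-known antecedents. The decomposition of $G$ is a variant of Zvonkin's transformation \cite{Zv}. The $\sqrt h$ bound is a version of Davie's estimate \cite{Davie}, and we interpolate between two solutions as in \cite{FF}. The dyadic argument is in the spirit of the multiplicative sewing lemma \cite{FPM}, with conditional moments as in stochastic sewing \cite{Le}. A logarithmic loss at a critical exponent is used to prove uniqueness in \cite{ABLM}. For monotone gains we use Le Gall's local time method \cite{LG} and, as in \cite{KS}, monotone iteration.

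Section \ref{sec:field} constructs the random field solution. Section \ref{sec:sharp} treats monotone gains and sharpness. Section \ref{sec:hilbert} passes to the Hilbert space formulation, where the weight condition (\textbf{C1'}) of \cite{FI} turns out to be unnecessary for \eqref{NF}. Section \ref{sec:conclusion} lists what remains open.

\vspace{0.2cm}
\noindent\textbf{Notation:} We work on a filtered probability space $(\Omega,\cF,(\cF_t)_{t\ge0},\bbP)$ satisfying the usual conditions, and $\|\cdot\|_p$ is the norm of $L^p(\Omega)$. A field indexed by $(t,x)$ is \emph{predictable} if it is measurable for the product of the predictable $\sigma$-algebra and $\cB(\R^N)$. We write
\[
\tn{\xi}_p:=\sup_{x\in\R^N}\|\xi(x)\|_p,\qquad (\bw\xi)(x):=\int_{\R^N}w(x,y)\xi(y)\,dy,
\]
so that $\tn{\bw\xi}_p\le C_w\tn{\xi}_p$ by Minkowski's inequality. For $F:\R\to\R$ we set $[F](a,\tilde a):=(F(a)-F(\tilde a))/(a-\tilde a)$ if $a\ne\tilde a$, and $[F](a,a):=0$. Unless we say otherwise, $C$ denotes a constant depending only on $p$, the time horizon $T$, and the constants $C_w,C_\sigma,C_G,C_I,C_b$ in the hypotheses.

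\section{Random field solutions with a measurable gain function}\label{sec:field}

\subsection{The noise and the notion of solution}\label{sec:setting}

Let $W$ be an $(\cF_t)$-white noise on $\R^+\times\R^N$ and let $\varphi\in L^2(\R^N)$. A constant factor can be moved from $\varphi$ to $\sigma$, so we assume $\|\varphi\|_{L^2(\R^N)}=1$. Then
\[
B^x_t:=W^\varphi(t,x):=\int_0^t\int_{\R^N}\varphi(x-y)W(ds\,dy)
\]
is a standard $(\cF_t)$-Brownian motion for each $x$. By expanding $\varphi(x-\cdot)$ in an orthonormal basis and using \cite{SY}, stochastic integrals against $B^x$ and solutions of scalar Lipschitz equations driven by $B^x$ can be chosen as predictable fields. We always make this choice. The following assumptions hold throughout:
\begin{itemize}
\item $w$ is Borel and satisfies \eqref{C2};
\item $\sigma:\R\to\R$ satisfies $|\sigma(0)|\le C_\sigma$ and $\Lip(\sigma)\le C_\sigma$;
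\item $G:\R\to\R$ is Borel and $|G|\le C_G$;
\item $I$ is a predictable field and $|I|\le C_I$;
\item $Y_0$ is real-valued and $\cF_0\otimes\cB(\R^N)$-measurable.
\end{itemize}

\begin{defin}\label{def}
A solution to \eqref{NF} is a predictable field $Y$ such that, for every $x$, the process $Y(\cdot,x)$ is almost surely continuous and satisfies, for all $t\ge0$,
\[
Y(t,x)=Y_0(x)+\int_0^t\big[-Y+\bw G(Y)+I\big](s,x)\,ds+\int_0^t\sigma(Y(s,x))\,dB^x_s .
\]
Two solutions are identified if they are indistinguishable for every $x$.
\end{defin}

By variation of constants, this is the mild formulation of \cite[Definition 3.8]{FI}. Continuity in time is no restriction. Indeed, the right-hand side of the mild equation defines a time-continuous modification, and by Fubini's theorem substituting it does not change the integrals.

At each point $x$, a solution satisfies a scalar equation of the form
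\begin{equation}\label{scalar}
dX_t=(-X_t+b_t)\,dt+\sigma(X_t)\,dB_t,\qquad b\text{ predictable},\quad |b|\le C_b,
\end{equation}
where $B$ is an $(\cF_t)$-Brownian motion. Suppose that $X,\tilde X$ satisfy \eqref{scalar} with the same $B$ and with drifts $b,\tilde b$. For $p\ge2$, the inequalities of Burkholder and Gronwall give
\begin{align}
\Big\|\sup_{t\le T}|X_t|\Big\|_p&\le C(1+\|X_0\|_p),\label{moment}\\
\Big\|\sup_{t\le T}|X_t-\tilde X_t|\Big\|_p&\le C\|X_0-\tilde X_0\|_p+C\Big\|\sup_{t\le T}\Big|\int_0^t(b_s-\tilde b_s)\,ds\Big|\Big\|_p.\label{diff}
\end{align}

For a bounded predictable field $b$, let $X[b]$ be the field obtained by solving \eqref{scalar} at each $x$, with data $Y_0(x)$, $b(\cdot,x)$ and $B^x$. If $G$ is Lipschitz, \eqref{diff} shows that the iterates $b_0=I$, $b_{n+1}=I+\bw G(X[b_n])$ satisfy
\[
\tn{b_{n+1}(t)-b_n(t)}_2\le C_wC_G\frac{(C\Lip(G)t)^n}{n!},\qquad t\le T.
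\]
They therefore converge to some $b$, and $X[b]$ is a solution. This is the Picard argument of \cite[Theorem 3.9]{FI}, arranged so that it allows an input and needs no moments of $Y_0$.

We will use It\^o's formula for functions $F\in C^1(\R)$ with Lipschitz derivative. It holds with any Borel version of $F''$, by the It\^o--Tanaka and occupation times formulas \cite[Chapter VI, \S1]{RY}.

\subsection{A decomposition of the gain function}

For a Lipschitz function $v$, put
\[
\cD v(a):=\tfrac12\sigma(a)^2v'(a)-av(a).
\]
If $u'=v$ and $X$ satisfies \eqref{scalar}, then
\begin{equation}\label{ito}
du(X_t)=\cD v(X_t)\,dt+v(X_t)\big(b_t\,dt+\sigma(X_t)\,dB_t\big).
\end{equation}
Condition \eqref{G} enters the proof of Theorem \ref{main} only through the next lemma.

\begin{lem}\label{decomp}
Suppose that \eqref{G} holds. There are Lipschitz functions $\ell$ and $v$, and a Borel version of $v'$, such that $G=\ell+\cD v$ at every point of $\R$ and
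\begin{equation}\label{vbound}
|\ell(a)|+\Lip(\ell)+(1+|a|)|v(a)|+(1+\sigma(a)^2)|v'(a)|\le C,\qquad a\in\R.
\end{equation}
\end{lem}

\begin{proof}
\textit{Step 1:} Let $m:=\min(\sigma^2,1)$ and $K:=2C_G$. Since $|G|\le C_G$, condition \eqref{G} gives $|G(a)-G(z)|\le K(|a-z|+m(a)+m(z))$. Hence
\[
\ell_0(a):=\inf_{z\in\R}\big\{G(z)+Km(z)+K|a-z|\big\}
\]
is $K$-Lipschitz, and the Borel function $f:=G-\ell_0$ satisfies $|f|\le Km$.

\vspace{0.2cm}
\noindent\textit{Step 2:} Let $\kappa:=2C_\sigma+2$. We solve
\begin{equation}\label{ode}
\tfrac12\sigma(a)^2v_+'(a)=f(a)+(a+\kappa)v_+(a),\qquad a\ge-1 .
\end{equation}
Set $v_+(a):=0$ if $\sigma(a)=0$. Otherwise let $a^*\in(a,\infty]$ be the first zero of $\sigma$ to the right of $a$, and set
\[
v_+(a):=-\int_a^{a^*}\frac{2f(z)}{\sigma(z)^2}e^{-\Phi_a(z)}\,dz,\qquad
\Phi_a(z):=\int_a^z\frac{2(z'+\kappa)}{\sigma(z')^2}\,dz'.
\]
Almost everywhere on $(a,a^*)$ we have
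\[
(\log m)'\le 2C_\sigma|\sigma|^{-1}\Ind_{\{|\sigma|<1\}}\le 2C_\sigma\sigma^{-2}\le\tfrac12\Phi_a'.
\]
Thus $m(z)\le m(a)e^{\Phi_a(z)/2}$. It follows that the integral converges absolutely and that
\begin{equation}\label{vplus}
|v_+(a)|\le\frac{Km(a)}{a+\kappa}\int_a^{a^*}\Phi_a'e^{-\Phi_a/2}\,dz\le\frac{2Km(a)}{a+\kappa}.
\end{equation}
On each component of $\{\sigma\ne0\}\cap[-1,\infty)$, the function $v_+$ is locally absolutely continuous and satisfies \eqref{ode} almost everywhere. By \eqref{vplus},
\[
|v_+'|\le 6Km/\sigma^2=6K\min(1,\sigma^{-2})
\]
there. The bound \eqref{vplus} also shows that $v_+$ is continuous at the zeros of $\sigma$, where it vanishes. So $v_+$ is $6K$-Lipschitz on $[-1,\infty)$, and $v_+'=0$ almost everywhere on $\{\sigma=0\}$. We take the version of $v_+'$ that is given by \eqref{ode} on $\{\sigma\neq0\}$ and is zero elsewhere. Since $f=0$ on $\{\sigma=0\}$, equation \eqref{ode} then holds at every $a\ge-1$.

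\vspace{0.2cm}
\noindent\textit{Step 3:} Let $\check v$ be the function that Step 2 produces from $\sigma(-\cdot)$ and $f(-\cdot)$, and put $v_-(a):=-\check v(-a)$. On $(-\infty,1]$ it satisfies $\frac12\sigma^2v_-'=f+(a-\kappa)v_-$ and the corresponding bounds. Choose a smooth $\chi:\R\to[0,1]$ that vanishes on $(-\infty,-\frac12]$ and equals $1$ on $[\frac12,\infty)$. Then $v:=\chi v_++(1-\chi)v_-$ obeys the bounds in \eqref{vbound}, and
\[
\cD v-f=\kappa\big(\chi v_+-(1-\chi)v_-\big)+\tfrac12\sigma^2\chi'(v_+-v_-).
\]
The right-hand side is bounded and Lipschitz. We subtract it from $\ell_0$ to obtain $\ell$.
\end{proof}

For the rest of Section \ref{sec:field} we assume \eqref{G}. Let $\eta$ be a smooth probability density supported in $[-1,1]$, let $\eta_\eps:=\eps^{-1}\eta(\cdot/\eps)$, and let $u$ be a primitive of $v$. For $0<\eps\le1$ define
\[
u_\eps:=u*\eta_\eps,\qquad v_\eps:=v*\eta_\eps,\qquad G_\eps:=\ell+\cD v_\eps .
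\]
The weights $1+|a|$ and $1+\sigma(a)^2$ change by at most a constant factor over unit distances. Since $v_\eps'=v'*\eta_\eps=v*\eta_\eps'$ and $v_\eps''=v'*\eta_\eps'$, we deduce from \eqref{vbound} that
\begin{equation}\label{moll}
\begin{aligned}
(1+|a|)|v_\eps|+(1+\sigma^2)|v_\eps'|&\le C,\\
(1+|a|)|v_\eps'|+(1+\sigma^2)|v_\eps''|&\le C/\eps,\\
|u-u_\eps|+(1+\sigma^2)|v-v_\eps|&\le C\eps .
\end{aligned}
\end{equation}
In particular, $|G_\eps|\le C$ and $\Lip(G_\eps)\le C/\eps$.

\subsection{Two estimates at a single point of space}

\begin{lem}\label{error}
If $X$ satisfies \eqref{scalar}, then for $p\ge2$, $0<\eps\le1$ and $0\le s\le t\le T$,
\[
\Big\|\int_s^t(G-G_\eps)(X_r)\,dr\Big\|_p\le C\eps .
\]
\end{lem}

\begin{proof}
We have $G-G_\eps=\cD(v-v_\eps)$. By \eqref{ito}, the integral equals
\[
(u-u_\eps)(X_t)-(u-u_\eps)(X_s)-\int_s^t(v-v_\eps)(X_r)\big(b_r\,dr+\sigma(X_r)\,dB_r\big).
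\]
Now use the last line of \eqref{moll} and Burkholder's inequality.
\end{proof}

\begin{lem}\label{quotient}
For $0<\eps\le1$ there is a Borel function $\Gamma_\eps$ on $\R^2$ such that $|\Gamma_\eps|\le C/\eps$,
\[
G_\eps(a)-G_\eps(\tilde a)=\Gamma_\eps(a,\tilde a)(a-\tilde a),
\]
and the following holds. If $X,\tilde X$ satisfy \eqref{scalar} with the same $B$ and with drifts $b,\tilde b$, then for $p\ge2$ and $0\le s<t\le s+1$,
\begin{equation}\label{davie}
\E\Big[\,\Big|\int_s^t\Gamma_\eps(X_r,\tilde X_r)\,dr\Big|^p\,\Big|\,\cF_s\Big]^{1/p}\le C\sqrt{t-s}\qquad\text{a.s.}
\end{equation}
\end{lem}

\begin{proof}
Write $a_\lambda:=\lambda a+(1-\lambda)\tilde a$ and $\sigma_\lambda:=\lambda\sigma(a)+(1-\lambda)\sigma(\tilde a)$. For smooth $\psi$, define the following functions of $(a,\tilde a)$:
\begin{gather*}
P\psi:=\int_0^1\psi(a_\lambda)\,d\lambda,\qquad Q\psi:=\int_0^1\sigma_\lambda\psi'(a_\lambda)\,d\lambda,\\
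S\psi:=\int_0^1\big(\tfrac12\sigma_\lambda^2\psi''(a_\lambda)-a_\lambda\psi'(a_\lambda)\big)\,d\lambda,\qquad
\cT\psi:=S\psi+[\sigma]Q\psi-P\psi .
\end{gather*}
Differentiate $\sigma_\lambda\psi(a_\lambda)$ and $\frac12\sigma_\lambda^2\psi'(a_\lambda)-a_\lambda\psi(a_\lambda)$ in $\lambda$, and integrate over $[0,1]$. For $a\ne\tilde a$ this gives
\[
Q\psi=[\sigma\psi]-[\sigma]P\psi,\qquad \cT\psi=[\cD\psi].
\]
On the diagonal, $Q\psi=\sigma\psi'$ and $\cT\psi=\frac12\sigma^2\psi''-a\psi'-\psi$. By \eqref{moll}, it follows that $|Qv_\eps|\le C$ and $|\cT v_\eps|\le C/\eps$ on all of $\R^2$. Thus
\[
\Gamma_\eps:=[\ell]+\cT v_\eps
\]
has the first two properties.

To prove \eqref{davie}, let $\delta:=\sqrt{t-s}$. If $\delta\le\eps$, the integral is at most $C\delta^2/\eps\le C\delta$ in absolute value. If $\delta>\eps$, put $\psi:=v_\eps-v_\delta$. Then $|\psi|\le C\delta$, $|\psi'|\le C$ and $|Q\psi|\le C$. Since $\Gamma_\eps=\Gamma_\delta+\cT\psi$, we have
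\[
|\Gamma_\eps-S\psi|\le C/\delta .
\]
The function $P\psi$ is smooth on $\R^2$, and It\^o's formula gives
\[
dP\psi(X_r,\tilde X_r)=\big(S\psi(X_r,\tilde X_r)+e_r\big)\,dr+Q\psi(X_r,\tilde X_r)\,dB_r .
\]
Here $e_r$ is the contribution of $b_r$ and $\tilde b_r$, so $|e_r|\le C_b\sup|\psi'|\le C$. Because $|P\psi|\le C\delta$, we conclude that
\[
\Big|\int_s^t\Gamma_\eps(X_r,\tilde X_r)\,dr\Big|\le C\delta+\Big|\int_s^tQ\psi(X_r,\tilde X_r)\,dB_r\Big| .
\]
The conditional form of Burkholder's inequality completes the proof.
\end{proof}

\subsection{A linear field equation with oscillating coefficients}

The difference of two solutions will satisfy an equation of the form
\begin{equation}\label{linear}
dZ(t,x)=\big[-Z+\bw(kZ)+\zeta g\big](t,x)\,dt+\beta(t,x)Z(t,x)\,dB^x_t,
\end{equation}
where $k,g,\beta$ are bounded predictable fields and $\zeta\in\R$. Fix $p\ge2$. Let $\xi$ be $\cF_s\otimes\cB(\R^N)$-measurable with $\tn{\xi}_p<\infty$. By Picard iteration, \eqref{linear} has a unique solution on $[s,T]$ with $Z(s)=\xi$ and $\sup_t\tn{Z(t)}_p<\infty$. The next lemma shows that its growth rate is only logarithmic in the size of $k$, provided that $k$ satisfies an estimate like \eqref{davie}.

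\begin{lem}\label{growth}
Let $K\ge1$ and $M\ge2$. Suppose that $|\beta|\le K$ and $|k|,|g|\le KM$. Suppose also that, for all $x$ and all $0\le s\le t\le T$ with $t-s\le1$,
\[
\E\Big[\,\Big|\int_s^tk(r,x)\,dr\Big|^p\,\Big|\,\cF_s\Big]^{1/p}\le K\sqrt{t-s},\qquad
\Big\|\int_s^tg(r,x)\,dr\Big\|_p\le K\sqrt{t-s}.
\]
Then there is a constant $C_1>0$, depending only on $K$, $p$ and $C_w$, such that the above solutions satisfy
\[
\tn{Z(t)}_p\le 2M^{C_1(t-s)}\big(\tn{Z(s)}_p+|\zeta|\big),\qquad 0\le s\le t\le T .
\]
\end{lem}

\begin{proof}
In this proof, constants depend only on $K$, $p$ and $C_w$. Let $\mathbb X_s$ be the space of pairs $(\xi,\zeta)$ as above, with norm $\tn{\xi}_p+|\zeta|$, modulo pairs of norm zero. It embeds isometrically in $\mathbb X_t$ for $t\ge s$. Let $U_{t,s}:\mathbb X_s\to\mathbb X_t$ be the linear map $(\xi,\zeta)\mapsto(Z(t),\zeta)$. By uniqueness, $U_{t,s}=U_{t,r}U_{r,s}$ for $s\le r\le t$.

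Define $L_{t,s}:\mathbb X_s\to\mathbb X_t$ by freezing the unknown at time $s$. That is, $L_{t,s}(\xi,\zeta):=(\xi',0)$, where
\begin{align*}
\xi'(x):={}&-(t-s)\xi(x)+\int_{\R^N}w(x,y)\,\xi(y)\int_s^tk(r,y)\,dr\,dy\\
&+\zeta\int_s^tg(r,x)\,dr+\xi(x)\int_s^t\beta(r,x)\,dB^x_r .
\end{align*}
Since $\xi(y)$ is $\cF_s$-measurable, conditioning gives
\[
\Big\|\xi(y)\int_s^tk(r,y)\,dr\Big\|_p\le K\sqrt{t-s}\,\|\xi(y)\|_p\qquad\text{for }t-s\le1,
\]
with no loss of moments. Hence, for some constant $A\ge1$,
\begin{equation}\label{L}
\|L_{t,s}\|\le A\sqrt{t-s},\qquad t-s\le1 .
\end{equation}
We estimate the remainder $R_{t,s}:=U_{t,s}-\mathrm{Id}-L_{t,s}$ through the nondecreasing function
\[
q(h):=\sup\big\{\|R_{t,s}\|/(t-s):\ 0\le s<t\le T,\ t-s\le h\big\}.
\]

\noindent\textit{Step 1: The smallest scale.} Let $t-s\le h_0:=M^{-2}$ and let $(\xi,\zeta)$ have norm at most $1$. Since $M\sqrt{t-s}\le1$, the inequalities of Cauchy--Schwarz and Burkholder give
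\[
\tn{Z(t)-\xi}_p^2\le C\int_s^t\big(1+\tn{Z(r)}_p\big)^2\,dr .
\]
By Gronwall's lemma, $\tn{Z(t)-\xi}_p\le C\sqrt{t-s}$. The second component of $R_{t,s}(\xi,\zeta)$ is zero, and the first is
\[
\int_s^t\big[-(Z-\xi)+\bw(k(Z-\xi))\big]\,dr+\int_s^t\beta\,(Z-\xi)\,dB^x_r .
\]
Its norm is at most $C(M(t-s)+\sqrt{t-s})\sqrt{t-s}\le C(t-s)$. After enlarging $A$, we therefore have $q(h_0)\le A^2$.

\vspace{0.2cm}
\noindent\textit{Step 2: Doubling the scale.} On $\mathbb X_s$ we have $L_{t,s}=L_{t,r}+L_{r,s}$, and therefore
\[
R_{t,s}=R_{t,r}+R_{r,s}+(L_{t,r}+R_{t,r})(L_{r,s}+R_{r,s}).
\]
Taking $r=(s+t)/2$ and using \eqref{L}, we obtain
\begin{equation}\label{doubling}
q(2h)\le q(h)+A^2+h\,q(h)^2,\qquad h\le1 .
\end{equation}
Let $h_n:=2^nh_0$ and $\Lambda:=2A^2(1+2\log_2M)$. We claim that $q(h_n)\le\Lambda$ if $n=0$ or $h_n\le1/(2\Lambda)$. The case $n=0$ is Step 1. In the other case $n\le2\log_2M$, so \eqref{doubling} and induction give
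\[
q(h_n)\le A^2(n+1)+\Lambda^2\sum_{j<n}h_j\le\frac\Lambda2+\Lambda^2h_n\le\Lambda .
\]

\noindent\textit{Step 3: Conclusion.} Let $h_*:=1/(4\Lambda)$. Either $h_*\le h_0$, or some $h_n$ lies in $[h_*,2h_*]$. In both cases $q(h_*)\le\Lambda$. For $t-s\le h_*$ it follows that
\[
\|U_{t,s}\|\le1+A\sqrt{h_*}+\Lambda h_*\le2 .
\]
By composition, $\|U_{t,s}\|\le2^{1+4\Lambda(t-s)}\le2M^{24A^2(t-s)}$ for all $s\le t\le T$.
\end{proof}

\subsection{The stochastic neural field equation: existence, uniqueness and stability}

\begin{thm}\label{main}
Under the assumptions of Section \ref{sec:setting}, suppose that \eqref{G} holds. Then \eqref{NF} has a unique solution on the given probability space, and for all $p\ge2$ and $T>0$,
\[
\sup_{x\in\R^N}\Big\|\sup_{t\le T}|Y(t,x)|\Big\|_p\le C\big(1+\tn{Y_0}_p\big).
\]
Moreover, let $Y$ and $\tilde Y$ be the solutions with data $(Y_0,I)$ and $(\tilde Y_0,\tilde I)$, where $|I|,|\tilde I|\le C_I$, and suppose that
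\[
\Delta:=\tn{Y_0-\tilde Y_0}_p+\sup_{t\le T}\tn{\int_0^t(I-\tilde I)(s)\,ds}_p\le1 .
\]
Then
\begin{equation}\label{holder}
\sup_{x\in\R^N}\Big\|\sup_{t\le T}|Y(t,x)-\tilde Y(t,x)|\Big\|_p\le C\Delta^\theta ,
\end{equation}
where $C$ and $\theta\in(0,1)$ depend only on $p$, $T$, $C_w$, $C_\sigma$, $C_G$ and $C_I$.
\end{thm}

\begin{proof}
Any solution satisfies \eqref{scalar} at each point, with $b=\bw G(Y)+I$ and $C_b=C_wC_G+C_I$. The moment bound is therefore \eqref{moment}.

\vspace{0.2cm}
\noindent\textit{Uniqueness and stability:} We prove \eqref{holder} for any two solutions. Uniqueness is the case $\Delta=0$. Put $Z:=Y-\tilde Y$, $z(t):=\tn{Z(t)}_p$ and $\bar z:=\sup_{t\le T}z(t)$. By \eqref{diff}, $\bar z\le C$.

Let $\eps\in(0,1]$ with $\eps\ge\Delta$. Then $Z$ solves \eqref{linear} with
\begin{gather*}
\beta:=[\sigma](Y,\tilde Y),\qquad k:=\Gamma_\eps(Y,\tilde Y),\qquad\zeta:=\sqrt\eps,\\
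g:=\eps^{-1/2}\Big(I-\tilde I+\bw\big((G-G_\eps)(Y)-(G-G_\eps)(\tilde Y)\big)\Big).
\end{gather*}
We have $|g|\le C\eps^{-1/2}$. Together with Lemma \ref{error} and $\Delta\le\eps$, this gives
\[
\tn{\int_s^tg(r)\,dr}_p\le C\eps^{-1/2}\min(\eps,t-s)\le C\sqrt{t-s}.
\]
In view of Lemma \ref{quotient}, Lemma \ref{growth} applies with $M=2/\eps$ and with $K$ independent of $\eps$. Thus
\[
z(t)\le2(2/\eps)^{C_1(t-s)}\big(z(s)+\sqrt\eps\big).
\]
With $\tau:=1/(4C_1)$, we obtain
\begin{equation}\label{step}
z(s)\le\eps\quad\Longrightarrow\quad z(t)\le5\eps^{1/4}\quad\text{for }s\le t\le\min(s+\tau,T).
\end{equation}
Let $n:=\lceil T/\tau\rceil$ and $\theta_0:=4^{-n}$. Suppose first that $9\Delta^{\theta_0}<1$. Choose $\eps_0>\Delta$ with $9\eps_0^{\theta_0}\le1$, and set $\eps_{j+1}:=5\eps_j^{1/4}$. Since $5^{4/3}\le9$, we have $\eps_0\le\eps_j\le9\eps_0^{\theta_0}\le1$ for $j\le n$. Applying \eqref{step} at $s=j\tau$ with $\eps=\eps_j$, for $j=0,\dots,n-1$, gives $\bar z\le9\eps_0^{\theta_0}$. Letting $\eps_0\downarrow\Delta$, we get
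\[
\bar z\le C\Delta^{\theta_0}.
\]
If $9\Delta^{\theta_0}\ge1$, the same bound follows from $\bar z\le C$.

It remains to move the supremum in time inside the norm. Fix $x$, and let $b,\tilde b$ be the drifts of the two solutions at $x$. The process
\[
V_t:=\int_0^t(b_s-\tilde b_s)\,ds=Z_t-Z_0+\int_0^tZ_s\,ds-\int_0^t\beta_sZ_s\,dB^x_s
\]
is $2C_b$-Lipschitz in time and satisfies $\|V_t\|_p\le C\bar z$. A grid of $j$ points gives $\|\sup_{t\le T}|V_t|\|_p\le C(j\bar z+1/j)$. Optimizing over $j\ge1$ bounds this by $C\sqrt{\bar z}$. Now \eqref{diff} yields \eqref{holder} with $\theta=\theta_0/2$.

\vspace{0.2cm}
\noindent\textit{Existence:} Since $G_\eps$ is bounded and Lipschitz, there is a solution $Y^\eps$ with gain $G_\eps$ and data $(Y_0,I)$. Its drift $b^\eps:=\bw G_\eps(Y^\eps)+I$ is bounded uniformly in $\eps$. The field $Y^\eps$ is also a solution with gain $G$ and input
\[
I^\eps:=I+\bw\big((G_\eps-G)(Y^\eps)\big).
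\]
These inputs are uniformly bounded, and $\tn{\int_0^t(I^\eps-I)\,ds}_2\le C\eps$ for $t\le T$ by Lemma \ref{error}. By \eqref{holder}, for every $x$ the processes $Y^\eps(\cdot,x)$ converge along $\eps=2^{-n}$, almost surely and locally uniformly in time. Let $Y$ be the pointwise limit of this sequence where it exists, and $0$ elsewhere. Then $Y$ is predictable, and for these $\eps$,
\[
\sup_x\Big\|\sup_{t\le T}|Y^\eps(t,x)-Y(t,x)|\Big\|_2\le C\eps^\theta .
\]

Fix $x$. The equation for $Y^\eps$ shows that $\int_0^\cdot b^\eps(s,x)\,ds$ converges locally uniformly in probability. The limit is adapted and $C$-Lipschitz, so it is the integral of a predictable process bounded by $C$. Hence $Y(\cdot,x)$ satisfies an equation of the form \eqref{scalar}, and Lemma \ref{error} applies to it. For $\delta\in(0,1]$ write
\[
G_\eps(Y^\eps)-G(Y)=(G_\eps-G_\delta)(Y^\eps)+\big(G_\delta(Y^\eps)-G_\delta(Y)\big)+(G_\delta-G)(Y).
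\]
Lemma \ref{error} and the bound $\Lip(G_\delta)\le C/\delta$ give
\[
\tn{\int_0^t\big(G_\eps(Y^\eps)-G(Y)\big)\,ds}_2\le C\big(\eps+\delta+\eps^\theta/\delta\big),\qquad t\le T .
\]
With $\delta=\eps^{\theta/2}$, the right-hand side tends to zero. Applying $\bw$, we see that $\int_0^tb^\eps\,ds$ converges to $\int_0^t(\bw G(Y)+I)\,ds$. Thus $Y$ is a solution.
\end{proof}

\begin{rem}[Other noises]
The proof uses only that each $B^x$ is an $(\cF_t)$-Brownian motion and that the dependence on $x$ is measurable. It applies unchanged if $\varphi(x-y)$ is replaced by a Borel function $\varphi(x,y)$ with $\|\varphi(x,\cdot)\|_{L^2(\R^N)}=1$ for all $x$. In particular, the whole field may be driven by a single Brownian motion.
\end{rem}

\begin{rem}[Spatial regularity]
The proof of the space-time H\"older regularity in \cite[Theorem 3.12]{FI} needs only the bound $|G|\le C_G$ once a solution is given. For $I=0$, and under the hypotheses made there on $w$, $\varphi$ and $Y_0$, that theorem therefore applies to the solution constructed here.
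\end{rem}

\noindent\textbf{Example 1: Non-vanishing noise.} If $\inf|\sigma|>0$, and in particular for nonzero additive noise, the right-hand side of \eqref{G} is bounded away from zero. Theorem \ref{main} then holds for every bounded Borel $G$.

\vspace{0.3cm}
\noindent\textbf{Example 2: The Heaviside gain.} Let $G=\Ind_{(a_0,\infty)}$. If $a\le a_0<\tilde a$, then $|\sigma(a_0)|\le|\sigma(a)|+C_\sigma|a-\tilde a|$. So \eqref{G} holds if $\sigma(a_0)\ne0$, and it plainly fails otherwise. This covers $\sigma(a)=a$ with a positive threshold, the It\^o version of the case computed in \cite{BW}.

The restriction $\sigma(a_0)\neq0$ cannot simply be dropped. Take $\sigma(a)=a$, $a_0=0$, $I=0$, $Y_0=0$ and $\int w(x,y)\,dy=1$. Then both $Y\equiv0$ and $Y(t,x)=\int_0^t\exp(B^x_t-B^x_s-\frac32(t-s))\,ds$ are solutions.

\section{Monotone gain functions and sharpness of the condition}\label{sec:sharp}

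In this section $G$ is bounded and nondecreasing, and \eqref{G} is assumed only where stated. The exponent $2$ in \eqref{G} has a simple explanation. A bounded input can hold the field within a distance of order $\sigma(a)^2$ of a level $a$, so the noise is only guaranteed to average $G$ on that scale.

\subsection{Holding the field near a given level}\label{sec:holding}

Let $D:=[0,1]^N$ and $w_D(x,y):=\Ind_D(y)$. This kernel satisfies \eqref{C2}.

\begin{lem}\label{hold}
Let $w=w_D$. Let $\alpha$ and $\nu$ be Borel functions on $\R^N$, with $\alpha$ bounded, $\nu>0$ and $\nu\ge\sigma(\alpha)^2$. There are a predictable input with $|I|\le\sup|\alpha|+1+C_G$ and a solution $Y$ with $Y_0=\alpha$ such that
\[
\E\int_0^t|Y(s,x)-\alpha(x)|\,ds\le C\nu(x)t,\qquad t\le1,\ x\in\R^N,
\]
where $C$ depends only on $C_\sigma$.
\end{lem}

\begin{proof}
Let $\sat(a):=\max(-1,\min(a,1))$. At each $x$, solve the Lipschitz equation given by \eqref{scalar} with $Y_0=\alpha$ and $b:=\alpha-\sat((Y-\alpha)/\nu)$. Then $Y$ solves \eqref{NF} with $I:=b-\bw G(Y)$. For $V:=Y(\cdot,x)-\alpha(x)$ we have $V\sat(V/\nu)\ge|V|-\nu$ and $\sigma(Y)^2\le2\nu+2C_\sigma^2V^2$. By It\^o's formula,
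\[
\E V_t^2+2\E\int_0^t|V_s|\,ds\le4\nu t+2C_\sigma^2\,\E\int_0^tV_s^2\,ds,
\]
and Gronwall's lemma gives the result.
\end{proof}

We now regard the fields $b$ and $I$ of this proof as fixed, and look for a second solution with the same input. Let $\mathcal C$ be the set of predictable processes $c=(c_t)_{t\ge0}$ with values in $[0,2C_G]$, modulo $dt\otimes\bbP$-null sets. Fix $z\ge0$. For $c\in\mathcal C$, let $X^c$ be the field that solves \eqref{scalar} at each point with drift $b+c$ and initial value $\alpha+z$. The difference $X^c-Y$ solves a linear equation, so
\begin{equation}\label{voc}
X^c(t,x)-Y(t,x)=\cE_t^x\Big(z+\int_0^t(\cE_s^x)^{-1}c_s\,ds\Big),
\end{equation}
where, with $\beta:=[\sigma](X^c,Y)$,
\[
\cE^x_t:=\exp\Big(\int_0^t\beta(s,x)\,dB^x_s-\int_0^t\big(1+\tfrac12\beta(s,x)^2\big)\,ds\Big).
\]
In particular $X^c\ge Y$. The same argument shows that $X^c$ is nondecreasing in $c$. Therefore
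\[
\Psi(c)_t:=\int_D\big(G(X^c(t,y))-G(Y(t,y))\big)\,dy
\]
defines an order-preserving map $\Psi:\mathcal C\to\mathcal C$. If $\Psi(c)=c$, then $X^c$ solves \eqref{NF} with input $I$ and initial condition $\alpha+z$. Such a $c$ always exists. Indeed, $\mathcal C$ is a complete lattice under essential suprema, and an order-preserving map of a complete lattice has a fixed point \cite{Tarski}.

\subsection{Lipschitz dependence on the data}

\begin{thm}\label{monotone}
Under the assumptions of Section \ref{sec:setting}, let $G$ be nondecreasing.
\begin{itemize}
\item[(i)] If \eqref{G} holds, then any two solutions with inputs bounded by $C_I$ satisfy
\begin{equation}\label{lipschitz}
\sup_{t\le T}\tn{Y(t)-\tilde Y(t)}_1\le C\Big(\tn{Y_0-\tilde Y_0}_1+\sup_x\E\int_0^T|I-\tilde I|(s,x)\,ds\Big).
\end{equation}
\item[(ii)] Conversely, let $w=w_D$ and $T=1$. Suppose that for every $C_I$ there is a constant $C$ such that \eqref{lipschitz} holds for any two solutions with a common input bounded by $C_I$. Then \eqref{G} holds for $a,\tilde a$ in any bounded interval, with a constant depending on the interval.
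\end{itemize}
\end{thm}

\begin{proof}
\textit{(i)} Let $\Delta_1$ be the bracket on the right of \eqref{lipschitz}, which we may assume finite. By \eqref{moll} we can fix $\delta\in(0,1]$ and $\mu>0$ such that $|v-v_\delta|\le\mu$ and $3\mu C_w\le\frac12$. Put
\[
F(a):=2\mu a-(u-u_\delta)(a).
\]
Then $\mu\le F'\le3\mu$, and both $F'$ and $\sigma F'$ are Lipschitz. If $X$ satisfies \eqref{scalar}, then by \eqref{ito},
\[
dF(X)=\big[-2\mu X-G(X)+G_\delta(X)+F'(X)b\big]\,dt+(\sigma F')(X)\,dB .
\]
Fix $x$, and let $Z:=Y-\tilde Y$ and $V:=F(Y)-F(\tilde Y)$. The diffusion coefficients of $Z$ and $V$ are bounded by $C|Z|$ and $C|V|$ respectively, so their local times at $0$ vanish \cite[Chapter IX, Lemma 3.3]{RY}. Tanaka's formula for $Z$, with localization and Fatou's lemma, shows that $\tn{Z(t)}_1$ is bounded on $[0,T]$.

Since $G$ is nondecreasing and $F$ is increasing,
\[
\operatorname{sgn}(V)\big(G(Y)-G(\tilde Y)\big)=|G(Y)-G(\tilde Y)| .
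\]
Tanaka's formula for $V$ therefore gives, at the point $x$,
\[
\mu\E|Z_t|+\E\int_0^t|G(Y)-G(\tilde Y)|\,ds
\le3\mu\E|Z_0|+C\int_0^t\E|Z_s|\,ds+3\mu\E\int_0^t|b-\tilde b|\,ds .
\]
Let $J(t):=\sup_x\E\int_0^t|G(Y)-G(\tilde Y)|(s,x)\,ds$, which is finite, and let
\[
\Theta(t):=C\Big(\Delta_1+\int_0^t\tn{Z(s)}_1\,ds\Big).
\]
Since $b-\tilde b=\bw(G(Y)-G(\tilde Y))+I-\tilde I$, the right-hand side of the previous inequality is at most $\Theta(t)+\frac12J(t)$. Taking suprema over $x$ gives first $J(t)\le2\Theta(t)$, and then $\mu\tn{Z(t)}_1\le2\Theta(t)$. Gronwall's lemma yields \eqref{lipschitz}.

\vspace{0.2cm}
\noindent\textit{(ii)} Fix $R>0$. Let $\Lambda\ge1$ be a constant to be chosen, depending only on $C_\sigma$, and let $r_0:=1/(1+16C_\sigma^2\Lambda)$. Suppose that $|a|\le R$, $r>0$ and
\begin{equation}\label{range}
4\Lambda\sigma(a)^2\le r\le r_0 .
\end{equation}
Then $\sigma(a-2r)^2\le2\sigma(a)^2+8C_\sigma^2r^2\le r/\Lambda$. Apply Lemma \ref{hold} with $\alpha\equiv a-2r$ and $\nu\equiv r/\Lambda$. The resulting input is bounded by $R+3+C_G$. Take $z:=4\Lambda r$, and let $c$ be a fixed point of $\Psi$.

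By Lemma \ref{hold}, \eqref{voc} and Markov's inequality, for every $y$,
\[
\int_0^1\Big(\bbP\big(|Y(t,y)-a+2r|>r\big)+\bbP\big(X^c(t,y)-Y(t,y)<4r\big)\Big)dt\le\frac{C}{\Lambda}.
\]
Here we used $\E(\cE^y_t)^{-1}\le C$, and $C$ depends only on $C_\sigma$. Choose $\Lambda\ge2C$. Outside the two events we have $Y\le a-r$ and $X^c\ge a+r$. Hence
\[
\E\int_0^1c_t\,dt=\E\int_0^1\Psi(c)_t\,dt\ge\tfrac12\big(G(a+r)-G(a-r)\big).
\]
On the other hand, taking expectations in the equation for $X^c-Y$ gives
\[
\E\big[X^c(1,x)-Y(1,x)\big]=e^{-1}z+\int_0^1e^{-(1-t)}\E c_t\,dt .
\]
By hypothesis, the left-hand side is at most a constant times $z$. So there is a constant $C_R$ such that $G(a+r)-G(a-r)\le C_Rr$ whenever $|a|\le R$ and \eqref{range} holds.

Given $a\ne\tilde a$ in $[-R,R]$, take $r:=|a-\tilde a|+4\Lambda\sigma(a)^2$. If $r\le r_0$, monotonicity gives $|G(a)-G(\tilde a)|\le C_Rr$. Otherwise $|G(a)-G(\tilde a)|\le2C_Gr/r_0$.
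\end{proof}

\noindent\textbf{Example 3: The high-gain limit.} Let $G=\Ind_{(a_0,\infty)}$ with $\sigma(a_0)\ne0$, and let $Y$ be the solution. Let $Y^{(n)}$ be the solution with the same data and the sigmoid gain $G^{(n)}(a):=(1+e^{-n(a-a_0)})^{-1}$. We claim that
\[
\sup_{t\le T,\ x\in\R^N}\E|Y^{(n)}(t,x)-Y(t,x)|\le C/n ,
\]
where $C$ may also depend on $a_0$ and $\sigma(a_0)$.

Indeed, $|G^{(n)}-G|\le e_n$, where $e_n(a):=e^{-n|a-a_0|}$. Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ near $a_0$ and compactly supported in $\{\sigma\ne0\}$. Put $F_n(a):=\chi(a)\int_{a_0}^a\int_{a_0}^ze_n(z')\,dz'\,dz$. The functions $F_n$, $F_n'$ and $F_n''-\chi e_n$ are $O(1/n)$ and have a fixed compact support. Also $(1-\chi)e_n=O(1/n)$. It\^o's formula for $F_n$ thus gives $\E\int_0^Te_n(Y^{(n)}(s,y))\,ds\le C/n$, uniformly in $y$. Since $Y^{(n)}$ is a solution with gain $G$ and input $I+\bw((G^{(n)}-G)(Y^{(n)}))$, the claim follows from \eqref{lipschitz}.

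\subsection{Failure of uniqueness for smaller exponents}

\begin{thm}\label{counter}
Let $0<\gamma<2$, $\sigma(a)=a$ and $w=w_D$. There are a bounded, continuous, nondecreasing function $G$ with
\[
|G(a)-G(\tilde a)|\le C_\gamma\big(|\sigma(a)|^\gamma+|\sigma(\tilde a)|^\gamma\big),\qquad a,\tilde a\in\R,
\]
a bounded deterministic initial condition and a bounded predictable input for which \eqref{NF} has two distinct solutions.
\end{thm}

\begin{proof}
\textit{Step 1: The data.} Choose $q\in(0,\frac12)$ with $4q^{2-\gamma}<1$. For $n\ge1$ let $d_n:=q^n$ and $r_n:=n^2d_n^2$, and define
\[
G(a):=\sum_{n\ge1}d_n^\gamma\min\Big(1,\frac{(a-d_n-r_n)^+}{r_n}\Big).
\]
This function is bounded, continuous and nondecreasing. Moreover $0\le G(a)\le\sum_{d_n<a}d_n^\gamma\le C_\gamma|a|^\gamma$, which gives the stated inequality.

Partition $D$ into Borel sets $D_n$ of measure $2^{-n}$. Put $\alpha:=d_n$ on $D_n$, $\alpha:=1$ outside $D$, and $\nu:=\alpha^2$. Let $Y$ and $I$ be given by Lemma \ref{hold}, and take $z=0$ in Section \ref{sec:holding}. Since $\sigma(a)=a$, we have
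\begin{equation}\label{explicit}
X^c(t,x)-Y(t,x)=\int_0^te^{B^x_t-B^x_s-\frac32(t-s)}c_s\,ds .
\end{equation}
It suffices to find a nonzero fixed point of $\Psi$.

\vspace{0.2cm}
\noindent\textit{Step 2: Good points.} Let $\Pi_n:=[2^{-n},2^{1-n}]\times D_n$, a set of measure $4^{-n}$. Call $(t,y)\in\Pi_n$ \emph{good} if
\[
|Y(t,y)-d_n|\le r_n\qquad\text{and}\qquad\inf_{s\le t}e^{B^y_t-B^y_s-\frac32(t-s)}\ge\tfrac12 .
\]
By Lemma \ref{hold} and the inequalities of Markov and Doob, the expected proportion of points of $\Pi_n$ that are not good is at most $C(n^{-2}+2^{-n})$. This is summable, so the proportion tends to zero almost surely. By the choice of $q$, we also have $4^nr_n/d_{n+1}^\gamma\to0$ and $2^nr_n\to0$. Hence there is an almost surely finite $n_0$ such that, for all $n\ge n_0$, at least half of $\Pi_n$ is good and
\begin{equation}\label{large}
6r_n\le\min\big(\tfrac12\,4^{-n-1}d_{n+1}^\gamma,\ 2^{1-n}C_G\big).
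\end{equation}

\noindent\textit{Step 3: A lower bound preserved by $\Psi$.} Suppose that $c\in\mathcal C$ satisfies, almost surely,
\begin{equation}\label{lower}
\int_0^{2^{-n}}c_s\,ds\ge6r_n\qquad\text{for all }n\ge n_0 .
\end{equation}
Let $n\ge n_0$. At almost every good point of $\Pi_{n+1}$, \eqref{explicit} gives $X^c-Y\ge3r_{n+1}$. At such a point $Y\le d_{n+1}+r_{n+1}$ and $X^c\ge d_{n+1}+2r_{n+1}$, so $G(X^c)-G(Y)\ge d_{n+1}^\gamma$. Therefore
\[
\int_0^{2^{-n}}\Psi(c)_s\,ds\ge\tfrac12\,4^{-n-1}d_{n+1}^\gamma\ge6r_n ,
\]
and $\Psi(c)$ also satisfies \eqref{lower}.

By \eqref{large}, the constant process $c^0\equiv2C_G$ satisfies \eqref{lower}. It is the largest element of $\mathcal C$, so the iterates $c^{j+1}:=\Psi(c^j)$ decrease to some $c\in\mathcal C$. By \eqref{explicit}, the continuity of $G$ and dominated convergence, $c$ is a fixed point of $\Psi$ and satisfies \eqref{lower}. Thus $X^c$ is a solution with the same data as $Y$, and for every $x$, almost surely, $X^c(t,x)>Y(t,x)$ for all $t>0$.
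\end{proof}

\section{Comparison with the Hilbert space approach}\label{sec:hilbert}

In \cite[Theorem 4.1]{FI}, the random field is identified with a process in $L^2(\R^N,\rho)$ under condition (\textbf{C1'}). That condition asks for a bounded integrable weight with $\int|w(x,y)|\rho(x)\,dx\le\Lambda_w\rho(y)$, and it serves to make the nonlocal term Lipschitz. We can do without it, because uniqueness is inherited from Theorem \ref{main}.

Let $\rho\in L^1(\R^N)$ be strictly positive, and let $H:=L^2(\R^N,\rho)$. Let $\cW$ be the cylindrical Wiener process on $L^2(\R^N)$ defined by $\cW_t(f):=\int_0^t\int f(y)W(ds\,dy)$. For $h\in H$ and $f\in L^2(\R^N)$, set
\[
\mathbf F(h):=\bw G(h),\qquad \mathbf B(h)(f)(x):=\sigma(h(x))\int_{\R^N}\varphi(x-y)f(y)\,dy .
\]
The map $\mathbf F:H\to H$ is bounded. It is continuous when $G$ is continuous, by dominated convergence, and hence Borel for bounded Borel $G$, by a monotone class argument. The Hilbert--Schmidt norms of $\mathbf B(h)$ and $\mathbf B(h)-\mathbf B(\tilde h)$ are $\|\sigma(h)\|_H$ and $\|\sigma(h)-\sigma(\tilde h)\|_H$, so $\mathbf B$ is Lipschitz.

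\begin{thm}\label{hilbert}
Under the hypotheses of Theorem \ref{main}, suppose that $\E\|Y_0\|_H^2<\infty$. Then
\begin{equation}\label{SEE}
dY(t)=\big[-Y(t)+\mathbf F(Y(t))+I(t)\big]\,dt+\mathbf B(Y(t))\,d\cW_t,\qquad Y(0)=Y_0,
\end{equation}
has exactly one continuous adapted $H$-valued solution. It is given by $Y(t)=Y(t,\cdot)$, where $Y(t,x)$ is the random field solution.
\end{thm}

\begin{proof}
\textit{Step 1:} Let $b$ be a bounded predictable field and let $X:=X[b]$. By \eqref{moment}, $\E\int\sup_{t\le T}|X(t,x)|^2\rho(x)\,dx<\infty$. By dominated convergence, $X$ is a continuous adapted $H$-valued process. For $h\in H$, the stochastic Fubini theorem gives
\[
\int_{\R^N}\Big(\int_0^t\sigma(X(s,x))\,dB^x_s\Big)h(x)\rho(x)\,dx=\int_0^t\int_{\R^N}\big(\mathbf B(X(s))^*h\big)(y)\,W(ds\,dy),
\]
and the right-hand side is $\langle\int_0^t\mathbf B(X(s))\,d\cW_s,h\rangle_H$. Thus $X$ solves
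\[
dX=(-X+b)\,dt+\mathbf B(X)\,d\cW,\qquad X(0)=Y_0,
\]
in $H$. This equation has Lipschitz coefficients, so $X$ is its only solution \cite[Theorem 7.4]{DZ}. Taking $b=\bw G(Y)+I$, with $Y$ the random field solution, proves existence.

\vspace{0.2cm}
\noindent\textit{Step 2:} Let $\hat Y$ be any continuous adapted solution of \eqref{SEE}. Lebesgue differentiation of the integrable function $h\rho$ selects a representative of each $h\in H$ that is jointly Borel in $(h,x)$. We may therefore regard $\hat Y$ as a predictable field. Then $b:=\bw G(\hat Y)+I$ is a bounded predictable field, defined for every $x$.

By Step 1, $\hat Y$ and $X[b]$ are indistinguishable as $H$-valued processes. Since $\rho>0$, almost surely they agree Lebesgue almost everywhere at each time. Hence $b=\bw G(X[b])+I$ for all $(t,x)$, almost surely. So $X[b]$ is a solution in the sense of Definition \ref{def}, and it equals $Y$ by Theorem \ref{main}.
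\end{proof}

\section{Conclusion}\label{sec:conclusion}

For a bounded gain, a Lipschitz diffusion coefficient and a kernel satisfying \eqref{C2}, the stochastic neural field equation is well posed as soon as $G$ is Lipschitz on scales larger than $\sigma^2$, in the sense of \eqref{G}. Below that scale, measurability is enough. In particular, the Heaviside model has a unique solution when the noise does not vanish at the threshold, and it is then the limit of the sigmoid models at rate $1/n$.

Some questions remain open. The two sharpness results use a random input, and we do not know the best exponent in \eqref{G} when $I=0$. For gains that are not monotone we have proved H\"older dependence on the data, but not Lipschitz dependence. Finally, our argument needs a bounded gain and a diffusion coefficient that acts pointwise. It therefore does not address the unbounded gains of \cite{OT} or the general operator-valued coefficients of \cite[Theorem 2.6]{FI}.

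\begin{thebibliography}{99}

\bibitem{Amari} S.~Amari, \emph{Dynamics of pattern formation in lateral-inhibition type neural fields}, Biol. Cybern., 27 (1977), pp.~77--87.

\bibitem{ABLM} S.~Athreya, O.~Butkovsky, K.~L\^e, and L.~Mytnik, \emph{Well-posedness of stochastic heat equation with distributional drift and skew stochastic heat equation}, Comm. Pure Appl. Math., 77 (2024).

\bibitem{BW} P.~C. Bressloff and M.~A. Webber, \emph{Front propagation in stochastic neural fields}, SIAM J. Appl. Dyn. Syst., 11 (2012), pp.~708--740.

\bibitem{CJ} P.~Cardaliaguet and B.~Jourdain, \emph{Regularization of a mean-field SDE by an additive common noise: The conditional expectation case}, arXiv:2605.11785, 2026.

\bibitem{DFPR} G.~Da~Prato, F.~Flandoli, E.~Priola, and M.~R\"ockner, \emph{Strong uniqueness for stochastic evolution equations in Hilbert spaces perturbed by a bounded measurable drift}, Ann. Probab., 41 (2013), pp.~3306--3344.

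\bibitem{DZ} G.~Da~Prato and J.~Zabczyk, \emph{Stochastic Equations in Infinite Dimensions}, Cambridge University Press, 1992.

\bibitem{Davie} A.~M. Davie, \emph{Uniqueness of solutions of stochastic differential equations}, Int. Math. Res. Not. (2007); arXiv:0709.4147.

\bibitem{FI} O.~Faugeras and J.~Inglis, \emph{Stochastic neural field equations: A rigorous footing}, arXiv:1311.5446, 2013; revised version in J. Math. Biol., 71 (2015), pp.~259--300. Theorem numbers refer to the arXiv version.

\bibitem{FF} E.~Fedrizzi and F.~Flandoli, \emph{Pathwise uniqueness and continuous dependence for SDEs with nonregular drift}, Stochastics, 83 (2011); arXiv:1004.3485.

\bibitem{FPM} D.~Feyel, A.~de~La~Pradelle, and G.~Mokobodzki, \emph{A non-commutative sewing lemma}, Electron. Commun. Probab., 13 (2008), pp.~24--34.

\bibitem{KE} Z.~P. Kilpatrick and B.~Ermentrout, \emph{Wandering bumps in stochastic neural fields}, SIAM J. Appl. Dyn. Syst., 12 (2013), pp.~61--94.

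\bibitem{KS} J.~Kr\"uger and W.~Stannat, \emph{Well-posedness of the stochastic neural field equation with discontinuous firing rate}, J. Evol. Equ., 18 (2018), pp.~515--547.

\bibitem{KR} C.~Kuehn and M.~G. Riedler, \emph{Large deviations for nonlocal stochastic neural fields}, J. Math. Neurosci., 4 (2014); arXiv:1302.5616.

\bibitem{KT} C.~Kuehn and J.~M. T\"olle, \emph{A gradient flow formulation for the stochastic Amari neural field model}, J. Math. Biol., 79 (2019), pp.~1227--1252.

\bibitem{Le} K.~L\^e, \emph{A stochastic sewing lemma and applications}, Electron. J. Probab., 25 (2020).

\bibitem{LG} J.-F. Le~Gall, \emph{Applications du temps local aux \'equations diff\'erentielles stochastiques unidimensionnelles}, in S\'eminaire de Probabilit\'es XVII, Lecture Notes in Math. 986, Springer, 1983, pp.~15--31.

\bibitem{LS} G.~Leobacher and M.~Sz\"olgyenyi, \emph{A strong order $1/2$ method for multidimensional SDEs with discontinuous drift}, Ann. Appl. Probab., 27 (2017); corrected version, arXiv:1512.02807.

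\bibitem{OT} A.-M. Otsetova and J.~M. T\"olle, \emph{Ergodicity for stochastic neural field equations}, Appl. Math. Optim. (2026); arXiv:2505.14012.

\bibitem{RY} D.~Revuz and M.~Yor, \emph{Continuous Martingales and Brownian Motion}, 3rd ed., Springer, 1999.

\bibitem{SY} C.~Stricker and M.~Yor, \emph{Calcul stochastique d\'ependant d'un param\`etre}, Z. Wahrsch. Verw. Gebiete, 45 (1978), pp.~109--133.

\bibitem{Tarski} A.~Tarski, \emph{A lattice-theoretical fixpoint theorem and its applications}, Pacific J. Math., 5 (1955), pp.~285--309.

\bibitem{Ver} A.~Yu. Veretennikov, \emph{On strong solutions and explicit formulas for solutions of stochastic integral equations}, Math. USSR Sb., 39 (1981), pp.~387--403.

\bibitem{Zv} A.~K. Zvonkin, \emph{A transformation of the phase space of a diffusion process that removes the drift}, Math. USSR Sb., 22 (1974), pp.~129--149.

\end{thebibliography}
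\end{document}
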